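# On Roy's identity and the Radon-Nikodým property

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an upper semicontinuous utility function on a closed convex set with the Radon-Nikodým property in a Banach space. On any open region where budget sets are locally bounded and indirect utility is finite, we show that indirect utility is Fréchet differentiable on a dense set. At each point of this set, either the derivative vanishes, or demand exists, is unique, and is given by Roy's identity. For cones whose dual cone has interior points, the Radon-Nikodým property is also necessary. As an application, we extend Collier's differentiability theorem from convex to quasiconvex functions that are continuous and weak\* lower semicontinuous.

## 1 Introduction

From Antonelli [1] and Roy [16] onward, demand has been computed by differentiating the indirect utility function. This function is quasiconvex whatever the preferences, so the scope of the method is a question of quasiconvex analysis. Cerreia-Vioglio, Maccheroni, Marinacci, and Montrucchio [5, Proposition 5] carried Roy's identity to infinite dimensional commodity spaces. They assume that indirect utility is differentiable at the given budget, that the marginal utility of wealth is not zero there, and that an optimal bundle exists. With finitely many goods, the first hypothesis holds almost everywhere and the third follows from compactness. With infinitely many goods neither argument is available, and the first hypothesis can fail at every budget even for a linear utility.

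We determine when differentiability and existence can be proved rather than assumed. Our main result, Theorem 1, concerns an upper semicontinuous utility on a closed convex set with the Radon-Nikodým property. No convexity, monotonicity, or smoothness of preferences is required, and the space need not be separable. Wherever budget sets are locally bounded and indirect utility is finite, we find a dense set of points of Fréchet differentiability. At each of them, either the derivative is zero, or demand exists, is unique, and obeys Roy's identity. When indirect utility is locally Lipschitz and nowhere locally constant, points of the second kind are dense by themselves.

Section 4 draws three consequences. Theorem 3 shows that, for cones whose dual cone has interior points, Roy's identity characterizes the Radon-Nikodým property. Theorem 4 shows that a Banach space has this property if and only if every continuous, weak\* lower semicontinuous, quasiconvex function on its dual is densely Fréchet differentiable. Corollary 1 shows that, when such a function is locally Lipschitz, its Fréchet derivatives generate its Clarke differential, and also its Greenberg-Pierskalla differential wherever the former excludes zero. Section 5 treats the usual commodity spaces.

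### 1.1 Related literature

For convex functions, Theorem 4 is due to Collier [7], and the associated existence result is the variational principle of Stegall [17]. Both yield residual sets. A quasiconvex function, in contrast, may be differentiable only on a meager set. Crouzeix [8] proved almost everywhere differentiability in finite dimensions. Rabier [15] and Tišer and Zajíček [18] obtained Gateaux and Hadamard versions in separable spaces. In economics, Araujo [2] showed that existence and smoothness of demand on open sets of prices severely restrict the commodity space.

The closest results are the theorem of Preiss [14] on Lipschitz functions on Asplund spaces and its extension to cone-monotone functions by Lindenstrauss, Preiss, and Tišer [10, Chapter 12]. Our price spaces need not be Asplund: they include $\ell^\infty$ and $L^\infty$. When the commodity space is the dual of an Asplund space $Y$, Theorem 1(i) can be deduced from [10] by working on the cosets of $Y$. We know of no such reduction for weakly compact subsets of $L^1$, or for the separable Radon-Nikodým spaces of [3] and [11], which embed in no separable dual.

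From [14], [9], and [10] we borrow the use of an almost extremal derivative, of slices, of a quadratic penalty on difference quotients, and of the maximal inequality. That method needs many derivatives lying in a set with small slices, whereas ours lie a priori only in the bidual. Lemma 3 supplies them by integrating the expenditure function over utility levels.

## 2 Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, the consumption set $K\subseteq X$ is nonempty, closed, and convex, and $u:K\to\mathbb R$ is a utility function. Topological terms refer to the norm unless otherwise stated.

### 2.1 Roy

A *budget* is a pair $(p,w)\in X^*\times\mathbb R$. Its budget set, indirect utility, and demand are

$$B(p,w)=\{x\in K:\langle x,p\rangle\le w\},\qquad v(p,w)=\sup_{B(p,w)}u,\qquad d(p,w)=\operatorname*{argmax}_{B(p,w)}u .$$

An open set $W$ of budgets is *admissible* if $v$ is real-valued on $W$ and each point of $W$ has a neighborhood whose budget sets lie in a common bounded set. The second condition is automatic if $K$ is bounded. It also holds if $K$ is a cone and prices lie in the interior of its dual cone $K^*$. If $R$ bounds the norms of the bundles involved,$$v(p,w-R\|k\|)\le v(p+k,w)\le v(p,w+R\|k\|). \tag{1}$$

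**Definition 1** *Let $v$ be Fréchet differentiable at $(p,w)$. This budget is a* critical point *if $\nabla v(p,w)=0$. It is a* Roy point *if $\partial v(p,w)/\partial w>0$, the set $d(p,w)$ is a singleton $\{\hat x\}$, every maximizing sequence in $B(p,w)$ converges to $\hat x$, and*

$$\hat x=-\frac{\nabla_p v(p,w)}{\partial v(p,w)/\partial w}.$$

### 2.2 Radon-Nikodým

A *slice* of a bounded set $S$ is a set $\{x\in S:\langle x,p\rangle<\inf_S p+\delta\}$ with $p\in X^*$ and $\delta>0$. A closed convex set has the *Radon-Nikodým property* (RNP) if each of its nonempty bounded subsets has slices of arbitrarily small diameter. Reflexive spaces, separable duals, and weakly compact convex sets have the RNP. A minimum is *strong* if every minimizing sequence converges to it.

We use three classical facts (see [4], [13], and [17]). In the first two, $C$ is a bounded closed convex set with the RNP.

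1. Every martingale with values in $C$ converges almost everywhere and in $L^1$.
2. (Stegall) Let $\varphi:C\to(-\infty,\infty]$ be lower semicontinuous, bounded below, and not identically $\infty$. Then $\varphi+\langle\cdot,k\rangle$ has a strong minimum for a residual set of $k\in X^*$.
3. (Šmulian) Let $S$ be bounded, closed, and convex, and $\varphi:S\to\mathbb R$ bounded and continuous. The function $k\mapsto\inf_S\{\varphi+\langle\cdot,k\rangle\}$ is Fréchet differentiable at $k$ if and only if $\varphi+\langle\cdot,k\rangle$ has a strong minimum. The minimizer is then the derivative.

## 3 Main result

**Theorem 1** *Let $K$ have the RNP, let $u$ be upper semicontinuous, and let $W$ be admissible.*

*(i) The Roy points and the critical points together are dense in $W$. In particular, Roy points are dense if $v$ has no critical point in $W$.*

*(ii) If $v$ is locally Lipschitz on $W$, every point of $W$ either has a neighborhood on which $v$ is constant or is a limit of Roy points.*

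Two limitations are already present when $K=[0,1]$. Critical points cannot be left out of (i), because Minkowski's question mark function is continuous and strictly increasing but nowhere has a finite nonzero derivative [12]. Nor can "dense" be replaced by "residual". Indeed, if a set $A$ and its complement meet every interval in positive measure, then $u(x)=\int_0^x(1+1_A)$ is differentiable only on a meager set.

We first reduce Theorem 1 to a statement about a Lipschitz function, which we then prove in Sections 3.2-3.4.

### 3.1 A max-min function

Let $C\subseteq X$ be nonempty, bounded, closed, and convex, with the RNP, and let $u:C\to\mathbb R$ be any function. Fix $R\ge1$ with $\|x\|\le R$ on $C$. For $\xi=(p,z)\in X^*\times\mathbb R$, set

$$V(p,z)=\sup_{x\in C}\min\{u(x),\,z-\langle x,p\rangle\}.$$

This function is finite, is nondecreasing and $1$-Lipschitz in $z$, and satisfies (1). Define

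$$\omega(\xi)=\inf_{\delta>0}\operatorname{diam}\big\{x\in C:\min\{u(x),z-\langle x,p\rangle\}>V(\xi)-\delta\big\}.$$

The objective is Lipschitz in $\xi$ uniformly in $x$, so $\omega$ is upper semicontinuous. Let $\Delta$ be the set where $\lambda(\xi)=\partial V(\xi)/\partial z\in[0,1]$ exists. By Lebesgue's theorem, $\Delta$ is dense.

**Lemma 1** *Let $\xi\in\Delta$. If $\lambda(\xi)=0$, then $V$ has Fréchet derivative $0$ at $\xi$. If $\omega(\xi)=0$, then $V$ has Fréchet derivative $\lambda(\xi)(-\hat x,1)$ at $\xi$, where $\hat x\in C$ is the common limit of the maximizing sequences.*

**Proof** The first claim follows from (1). For the second, let $\varepsilon>0$. Near $\xi$, the supremum can be restricted to bundles within $\varepsilon$ of $\hat x$. For small $(k,s)$, therefore, $V(p+k,z+s)$ lies between the two numbers $V(p,z+s-\langle\hat x,k\rangle\pm\varepsilon\|k\|)$. ∎

**Theorem 2** *Let $\Omega\subseteq X^*\times\mathbb R$ be nonempty and open, $\sigma\in\{-1,1\}$, and $\varepsilon>0$. There is $\xi\in\Delta\cap\Omega$ with $\sigma\lambda(\xi)<\inf_{\Delta\cap\Omega}\sigma\lambda+\varepsilon$ and either $\lambda(\xi)=0$ or $\omega(\xi)=0$.*

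Granting this theorem, we obtain a mean value form of Theorem 1.

**Proposition 1** *Under the hypotheses of Theorem 1, let $\{p_0\}\times[w_1,w_2]\subseteq W$ with $w_1<w_2$, let $\varepsilon>0$, and set*

$$m=\frac{v(p_0,w_2)-v(p_0,w_1)}{w_2-w_1}.$$

*Then $W$ contains a Roy or critical point with $\partial v/\partial w<m+\varepsilon$. If $v$ is locally Lipschitz, $W$ also contains one with $\partial v/\partial w>m-\varepsilon$.*

**Proof** By compactness of the segment, we may take $W$ to be the product of a ball and an interval, with all its budget sets inside $C=\{x\in K:\|x\|\le R\}$. For the second claim, we may also take $v$ to be $L$-Lipschitz in $w$ on $W$. The definitions give, for $(p,w)\in W$ and $t\in\mathbb R$,

$$V(p,w+t)>t\implies v(p,w)>t,\qquad V(p,w+t)<t\implies v(p,w)<t. \tag{2}$$

Hence $V(p,w+v(p,w))=v(p,w)$. Consider the open set

$$\Omega=\{(p,z):(p,z-V(p,z))\in W\}.$$

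Since $z-V(p_0,z)$ is nondecreasing, $\Omega$ contains the segment joining the points $(p_0,w_i+v(p_0,w_i))$, $i=1,2$. The average of $\lambda$ on this segment is $m/(1+m)$.

Theorem 2 with $\sigma=1$ gives a point of $\Omega$ where $\lambda<1$ and $\lambda/(1-\lambda)<m+\varepsilon$. In the Lipschitz case, (2) and continuity give $V(p,z)=v(p,z-V(p,z))$ on $\Omega$, so that $\lambda\le L/(1+L)$ there. Then $\sigma=-1$ gives a point where $\lambda<1$ and $\lambda/(1-\lambda)>m-\varepsilon$.

Let $(p,z)$ be either point, and set $t=V(p,z)$ and $w=z-t$. By Lemma 1, with $\hat x$ arbitrary if $\lambda=0$,

$$V(p+k,w+s+t')-t'=\lambda(s-\langle\hat x,k\rangle)-(1-\lambda)(t'-t)+o(\|k\|+|s|+|t'-t|).$$

Apply (2) with $t'$ slightly above, and slightly below, the zero of the linear part. It follows that $v(p,w)=t$ and that $v$ has Fréchet derivative $\frac{\lambda}{1-\lambda}(-\hat x,1)$ at $(p,w)$.

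If $\lambda=0$, this point is critical. Otherwise $\omega(p,z)=0$. A maximizing sequence in $B(p,w)$ is also maximizing for $V(p,z)$, so it converges to $\hat x$. As $B(p,w)$ is closed and $u$ is upper semicontinuous, $d(p,w)=\{\hat x\}$. ∎

**Proof of Theorem 1** Apply Proposition 1 to small neighborhoods of a given budget $(p,w)$. This gives (i). If $v$ is constant on no neighborhood of $(p,w)$, then (1) shows that each neighborhood contains a segment with $m>0$. Taking $\varepsilon<m$ gives (ii). ∎

### 3.2 Regular segments

We return to the setting of Theorem 2. For each *level* $t<\sup_C u$, define the shifted expenditure function

$$E(p,t)=t+\lim_{t'\uparrow t}\ \inf\{\langle x,p\rangle:x\in C,\ u(x)\ge t'\}.$$

It is concave and $R$-Lipschitz in $p$, while $E(p,t)-t$ is nondecreasing and left continuous in $t$. Moreover,

$$z>E(p,t)\implies V(p,z)\ge t,\qquad z<E(p,t)\implies V(p,z)\le t. \tag{3}$$

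Thus $V(p,\cdot)$ has value $t$ and derivative $\lambda>0$ at $z$ if and only if $E(p,\cdot)$ has value $z$ and derivative $\nu=1/\lambda$ at $t$.

**Lemma 2** *Let $f\in X^*$. If $E(p,\cdot)$ is continuous at $t$ and $s\mapsto E(p+sf,t)$ has derivative $b$ at $0$, then*

$$E(p+sf,t+s)-E(p,t+s)=bs+o(s).$$

**Proof** By concavity, for $0<|s|\le h$,

$$\frac{E(p+hf,t+s)-E(p,t+s)}{h}\le\frac{E(p+sf,t+s)-E(p,t+s)}{s}\le\frac{E(p,t+s)-E(p-hf,t+s)}{h}.$$

The functions $E(p\pm hf,\cdot)$ are lower semicontinuous. Let $s\to0$ and then $h\downarrow0$. ∎

In the rest of this section, a *segment* is an affine map $\gamma:I\to X^*$ on a compact interval of levels, with $R\|\gamma'\|\le1/2$. It is *regular* if there is a Bochner measurable $y:I\to C$ such that, for each $f\in X^*$,

$$\frac{d}{ds}E(\gamma(t)+sf,t)\Big|_{s=0}=\langle y(t),f\rangle\quad\text{for almost every }t\in I. \tag{4}$$

The null set may depend on $f$. We fix one such $y$ for each regular segment.

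**Lemma 3** *For every segment $\gamma$, the translate $\gamma+k$ is regular for a residual set of $k$ in the open unit ball of $X^*$.*

**Proof** For a dyadic subinterval $J$ of $I$ and $x\in C$, put

$$F_J(k)=\frac1{|J|}\int_JE(\gamma(t)+k,t)\,dt,\qquad \varphi_J(x)=\sup_{\|k'\|\le1}\{F_J(k')-\langle x,k'\rangle\}.$$

The function $\varphi_J$ is Lipschitz. We claim that

$$F_J(k)=\inf_{x\in C}\{\varphi_J(x)+\langle x,k\rangle\}\qquad\text{if }\|k\|\le1. \tag{5}$$

The inequality $\le$ is clear. For the other, divide $J$ into equal parts by points $t_0<\dots<t_N$. Choose $x_i\in C$ with $u(x_i)\ge t_{i-1}$ and

$$t_i+\langle x_i,\gamma(t_i)+k\rangle\le E(\gamma(t_i)+k,t_i)+1/N.$$

Since $R\|\gamma'\|\le 1/2$, for every $k'$ we have

$$E(\gamma(t_{i-1})+k',t_{i-1})\le E(\gamma(t_i)+k,t_i)+\langle x_i,k'-k\rangle+1/N.$$

Average over $i$, and let $\bar x\in C$ be the mean of the $x_i$. For $\|k'\|\le1$ the integrands are increasing and uniformly bounded, so their Riemann sums converge uniformly in $k'$. Hence $\varphi_J(\bar x)+\langle\bar x,k\rangle\le F_J(k)+O(1/N)$, which proves (5).

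By Facts 2 and 3, for a residual set of $k$ all the functions $F_J$ have derivatives $x_J\in C$ at $k$. Each $F_J$ is the mean of the functions attached to the two halves of $J$. So the vectors $x_J$ form a dyadic martingale. By Fact 1, there is a Bochner measurable $y:I\to C$ whose average over each $J$ is $x_J$.

Fix $f\in X^*$. By dominated convergence, both one-sided derivatives of $s\mapsto E(\gamma(t)+k+sf,t)$ at $0$ have average $\langle x_J,f\rangle$ over each $J$. Both therefore equal $\langle y(t),f\rangle$ almost everywhere. ∎

On a regular segment, $Z(t)=E(\gamma(t),t)$ is increasing, hence differentiable almost everywhere. Apply Lemma 2 and (4) with $f=\gamma'$. For almost every $t$, the derivative $\nu(t)=\partial E(\gamma(t),t)/\partial t$ exists, the point $\xi(t)=(\gamma(t),Z(t))$ belongs to $\Delta$, and

$$Z'(t)=\nu(t)+\langle y(t),\gamma'\rangle,\qquad \lambda(\xi(t))=1/\nu(t). \tag{6}$$

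### 3.3 Detours and slices

For $\xi=(p,z)\in\Delta$, set

$$q_\xi(s)=\frac{V(p,z+s)-V(p,z)}{s}\quad(s\ne0),\qquad q_\xi(0)=\lambda(\xi).$$

This is a continuous function from $\mathbb R$ to $[0,1]$. Let $\rho(\xi,\xi')=\sup_s|q_\xi(s)-q_{\xi'}(s)|$.

As $\xi'\to\xi$, we have $q_{\xi'}\to q_\xi$ uniformly outside each neighborhood of $0$. Consequently, given $\xi_0,\xi\in\Delta$ and $\alpha>0$, all $\xi'\in\Delta$ near enough to $\xi$ satisfy

$$\rho(\xi',\xi_0)\le\alpha+\max\big\{\rho(\xi,\xi_0),\ |\lambda(\xi)-\lambda(\xi_0)|+\rho(\xi',\xi)\big\}. \tag{7}$$

The second entry of the maximum accounts for small $s$, and the first for all other $s$.

From now on, $\sigma\in\{-1,1\}$ is fixed and $c_*=10^{-4}$.

**Definition 2** *Let $0<c\le c_*$ and $0<\beta\le1$, and write $\theta=c_*\beta^2$. A point $\xi_0\in\Delta$ is $(c,\beta)$-*minimal *on an open neighborhood $U$ if*

$$\sigma\lambda(\xi)\ge\sigma\lambda(\xi_0)-c\rho(\xi,\xi_0)^2-\theta\qquad\forall\xi\in\Delta\cap U. \tag{8}$$

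In this subsection, $\xi_0$ is $(c,\beta)$-minimal on $U$ and $\lambda(\xi_0)\ge2\beta$. We set

$$O=\{\xi\in\Delta\cap U:\rho(\xi,\xi_0)<\beta\}.$$

On $O$ we have $\lambda>\beta$, and so $1\le\nu=1/\lambda<1/\beta$.

Consider $\xi=(p,z)\in O$ with $\sigma\lambda(\xi)\le\sigma\lambda(\xi_0)+\theta$, and let $t=V(\xi)$. Fix $a\in X^*$, $\eta>0$, and $\kappa\in(0,1]$ with $R\|a\|\le\theta$ and $R\eta\le\theta$. Assume that $s\mapsto E(p+sa,t+s)$ has a derivative $m$ at $0$. Given $r>0$, $\|f\|\le1$, and $|b|\le R\eta$, define

$$\gamma(s)=p+sa+\eta(r-|s|)^+f,\qquad Z(s)=E(\gamma(s),t+s),\qquad Z_0(s)=z+ms+b(r-|s|)^+ .$$

We call $(r,f,b)$ a *detour* if

$$|Z(s^*)-Z_0(s^*)|>\kappa\eta r\quad\text{for some }|s^*|\le r/2. \tag{9}$$

The next lemma says that a short detour improves the slope by a definite amount without leaving $O$.

**Lemma 4** *For every detour with $r$ small enough, there are a sign $\pm$ and a regular segment with velocity $a\pm\eta f$ such that, for all $t'$ in a set of positive measure, $\xi(t')\in O$ and*

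$$\sigma\big[\nu(t')+\langle y(t'),a\pm\eta f\rangle-(m\pm b)\big]\ge\frac{\beta^2\kappa\eta}{256}.$$

**Proof** We measure levels from $t$ and second coordinates from $z$, and so write $t=z=0$. There are four steps.

(i) *Inversion.* Choose $\alpha>0$ with

$$16\alpha\Big(1+\frac{128}{\beta^2\kappa\eta}\Big)\le\theta. \tag{10}$$

Choose $s_1>0$ such that $|E(p+sa,s)-ms|\le\alpha|s|$ and $|q_\xi(s)-\lambda(\xi)|\le\theta$ for $|s|\le s_1$. Neither choice depends on the detour. Take $r$ so small that $mr\le s_1/8$.

By Lemma 3, we can translate $\gamma$ by a vector of norm at most $\alpha r/R$ so that its restrictions to $[-r,0]$ and $[0,r]$ are regular and (9) persists. We keep the names $\gamma$ and $Z$. Then

$$|Z(s)-Z_0(s)|\le2\alpha|s|\qquad\text{if }r\le|s|\le s_1.$$

The function $Z(s)-s/2$ is nondecreasing. As $|m-\nu(\xi)|\le\theta$, the slopes of $Z_0$ are within $2\theta$ of $\nu(\xi)$, and so lie in $[1/2,2/\beta]$. Let $\tau$ be the generalized inverse of $Z$ and $\tau_0$ the inverse of $Z_0$. Both are nondecreasing and $2$-Lipschitz, and the slopes of $\tau_0$ are within $4\theta$ of $\lambda(\xi)$. We have $\tau(Z(s))=s$ and, by (3), $V(\gamma(\tau(\zeta)),\zeta)=\tau(\zeta)$.

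Put $h=\sigma(\tau-\tau_0)$ and $J=[-mr,mr]$. Then $|h'|\le2$ and $|J|\le4r/\beta$. From $|h(Z_0(s))|\le2|Z(s)-Z_0(s)|$ we get

$$|h(\pm mr)|\le4\alpha r,\qquad |h(\zeta)|\le8\alpha|\zeta|\quad\text{if }mr\le|\zeta|\le s_1/4. \tag{11}$$

The point $\zeta^*=Z(s^*)$ lies in $J$, because $|\zeta^*|\le(m+\alpha)r/2+\theta r+\alpha r$. By (9), $|h(\zeta^*)|\ge\beta\kappa\eta r/2$.

(ii) *The maximal inequality.* Let $D$ be the negative part of $h'$, and let $N=\int_JD$. By step (i) and (10),

$$N\ge\beta\kappa\eta r/4,\qquad\int_J|h'|\le2N+8\alpha r\le3N.$$

For $\zeta\in J$, set

$$M(\zeta)=\sup_{\zeta'\in J\setminus\{\zeta\}}\frac{|h(\zeta')-h(\zeta)|}{|\zeta'-\zeta|}.$$

The two one-sided Hardy-Littlewood inequalities in $L^2$ give $\int_JM^2\le8\int_J(h')^2\le48N$. Hence $D$ has integral at most $N/4$ over each of the sets

$$\{M^2>196D\},\qquad\{D<N/(4|J|)\},\qquad\{\zeta\in J:\operatorname{dist}(\zeta,\partial J)<N/16\}.$$

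The rest $H$ of $J$ thus has positive measure. On $H$,

$$M\le14\sqrt D,\qquad D\ge\beta^2\kappa\eta/64. \tag{12}$$

Let $\zeta\in H$ and $mr<|\zeta'|\le s_1/4$. Since $|\zeta'-\zeta|\ge N/16$, we have $|\zeta'|\le\big(1+128/(\beta^2\kappa\eta)\big)|\zeta'-\zeta|$. Splitting the increment of $h$ at the endpoint of $J$ and using (10) and (11), we obtain

$$|h(\zeta')-h(\zeta)|\le\big(14\sqrt{D(\zeta)}+\theta\big)|\zeta'-\zeta|. \tag{13}$$

By (12), this also holds for $\zeta'\in J$.

(iii) *The new points lie in $O$.* For $\zeta\in H$, let $\xi'=(\gamma(\tau(\zeta)),\zeta)$. Its distance from $\xi$ is $O(r)$. For $|s|\le s_1/8$,

$$|V(\gamma(\tau(\zeta)),\zeta+s)-\tau(\zeta+s)|\le2\theta|\tau(\zeta+s)-\tau(\zeta)|\le4\theta|s|. \tag{14}$$

If $\tau'(\zeta)=0$, then (14) gives $\xi'\in\Delta$ and $\lambda(\xi')=0$. Moreover, $\tau'$ vanishes almost everywhere on the preimage of any null set. So, for almost every $\zeta$ with $\tau'(\zeta)>0$, relation (6) holds at the level $\tau(\zeta)$ and $\xi'=\xi(\tau(\zeta))$. Thus $\xi'\in\Delta$ for almost every $\zeta\in H$.

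By (13) and (14), $|q_{\xi'}(s)-\lambda(\xi)|\le14\sqrt D+9\theta$ for $|s|\le s_1/8$. For the other values of $s$, we have $|q_{\xi'}(s)-q_\xi(s)|\le\theta$ once $r$ is small. Also, $\sigma\tau'=\sigma\tau_0'-D$ on $H$. Therefore

$$\rho(\xi',\xi)\le14\sqrt D+10\theta,\qquad\sigma\lambda(\xi')\le\sigma\lambda(\xi)-D+8\theta .$$

For small $r$ we have $\xi'\in U$. Write $\rho'=\rho(\xi',\xi_0)$. Applying (8) at $\xi$ and at $\xi'$, we get

$$|\lambda(\xi)-\lambda(\xi_0)|\le2\theta,\qquad D\le c_*\rho'^2+10\theta .$$

For small $r$, inequality (7) holds with an error term less than $\min\{\theta,\beta-\rho(\xi,\xi_0)\}$. Suppose $\rho'\ge\beta$. Then $\theta\le c_*\rho'^2\le c_*\rho'$, and (7) yields

$$\rho'\le13\theta+14\sqrt D\le\big(13c_*+14\sqrt{11c_*}\big)\rho'<\rho'.$$

This is impossible, so $\xi'\in O$.

(iv) *The gain.* Since $\lambda>0$ on $O$, we have $\tau'>0$ almost everywhere on $H$. The corresponding levels $t'=\tau(\zeta)$ therefore form a set of positive measure. At them,

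$$\sigma\big(Z'(t')-1/\tau_0'(\zeta)\big)=\frac{D}{\tau'\tau_0'}\ge\frac D4\ge\frac{\beta^2\kappa\eta}{256}.$$

Here $Z'(t')$ is given by (6), with velocity $a+\eta f$ for $t'<0$ and $a-\eta f$ for $t'>0$. The slope $1/\tau_0'(\zeta)$ is $m+b$ for $\zeta<Z_0(0)$ and $m-b$ for $\zeta>Z_0(0)$. These two signs agree unless $\zeta$ lies between $Z(0)$ and $Z_0(0)$.

It remains to check that $H$ is not essentially contained in this interval, whose length is at most $2R\eta r+\alpha r$. Suppose it is. By step (ii), $\int_HD\ge N/4$. Moreover, $|Z(0)-Z_0(0)|\le(2/\beta)|h(Z(0))|\le(2/\beta)(N+4\alpha r)\le3N/\beta$. By step (iii), $D\le11\theta$ almost everywhere on $H$. Thus $N/4\le33\theta N/\beta\le33c_*N$, a contradiction. So the signs agree on a set of levels of positive measure, and one of the two regular segments carries a part of it of positive measure. ∎

**Lemma 5** *For every $\varepsilon\in(0,1]$, there is $\xi\in O$ with $\sigma\lambda(\xi)\le\sigma\lambda(\xi_0)+\theta$ and $\omega(\xi)\le2\varepsilon$.*

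**Proof** For each regular segment, take the essential range of $(y(t),\nu(t))$ on the measurable set of levels where (6) holds and $\xi(t)\in O$. Let $S\subseteq C\times[1,1/\beta]$ be the union of these ranges. Since $y$ is essentially separably valued, almost every such level gives a pair in $S$.

Apply Lemma 4 at $\xi_0$ with $a=f=0$, $b=\eta$, and $\kappa=1/2$. Condition (9) holds at $s^*=0$. Letting $\eta\downarrow0$, we see that $S\ne\emptyset$ and $\sup_S\sigma\nu\ge\sigma\nu(\xi_0)$.

Now set $\kappa=\varepsilon/2$ and $\varepsilon'=\beta^2\kappa/768$. The function

$$\varphi(y)=\inf\{-\sigma\nu:(y,\nu)\in\overline S\}$$

is lower semicontinuous on $C$, because $\nu$ ranges in a compact interval. By Fact 2, there is $a\in X^*$ with $R\|a\|\le\theta/4$ such that $\varphi-\sigma\langle\cdot,a\rangle$ has a strong minimum. Put

$$\Psi(y,\nu)=\sigma(\nu+\langle y,a\rangle),\qquad\Psi^*=\sup_S\Psi .$$

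There is then $\delta_0>0$ such that any two pairs in $S$ with $\Psi>\Psi^*-\delta_0$ have first components within $\varepsilon'$ of each other. Choose $\eta>0$ with $R\eta\le\theta$ and $3R\eta<\delta_0$.

By the definition of $S$, some regular segment has a set of levels of positive measure at which $\xi(t)\in O$ and $\Psi(y(t),\nu(t))>\Psi^*-\varepsilon'\eta$. Choose such a level $t$ at which the pair belongs to $S$ and the equality in (4) holds for $f=a$. Denote the point by $\xi=(p,z)$ and the pair by $(y,\nu)$.

By Lemma 2, $s\mapsto E(p+sa,t+s)$ has derivative $m=\nu+\langle y,a\rangle$ at $0$. Also,

$$\sigma\nu\ge\sigma\nu(\xi_0)-\theta/2-\varepsilon'\eta\ge\sigma\nu(\xi_0)-\theta .$$

As $\nu,\nu(\xi_0)\ge1$, this implies $\sigma\lambda(\xi)\le\sigma\lambda(\xi_0)+\theta$.

Suppose that $\omega(\xi)>2\varepsilon$. For every $\delta>0$, there is $x\in C$ with

$$u(x)>t-\delta,\qquad\langle x,p\rangle<z-t+\delta,\qquad\|x-y\|>\varepsilon .$$

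Take a unit vector $f\in X^*$ with $\langle x-y,f\rangle<-\varepsilon$, and set $b=\eta\langle y,f\rangle$. Using $x$ as a competitor in the definition of $E$, we have

$$Z(-\delta)\le z+\eta r\langle x,f\rangle+O(\delta),\qquad Z_0(-\delta)=z+\eta r\langle y,f\rangle+O(\delta),$$

uniformly in $x$ and $f$. So, for every small $r$, a small enough $\delta$ makes $(r,f,b)$ a detour. Lemma 4 provides $(y',\nu')\in S$ with

$$\Psi(y',\nu')\ge\Psi(y,\nu)+3\varepsilon'\eta-\eta\|y'-y\| .$$

Since $\|y'-y\|\le2R$, this first gives $\Psi(y',\nu')>\Psi^*-\delta_0$, and hence $\|y'-y\|\le\varepsilon'$. The same inequality now gives $\Psi(y',\nu')>\Psi^*$, a contradiction. ∎

### 3.4 Iteration

Lemma 5 moves us away from a minimal point. The next lemma finds another one nearby.

**Lemma 6** *Let $\xi_0$ be $(c,\beta)$-minimal on $U$, with $c+2\beta\le c_1\le c_*$. Let $U'\subseteq U$ be an open set containing some $\xi'\in\Delta$ with $\rho(\xi',\xi_0)\le\beta$ and $\sigma\lambda(\xi')\le\sigma\lambda(\xi_0)+\theta$. For every $\beta_1\in(0,1]$, there is $\xi_1\in\Delta\cap U'$ with $\rho(\xi_1,\xi_0)\le\sqrt\beta$ that is $(c_1,\beta_1)$-minimal on a neighborhood contained in $U'$.*

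**Proof** Let $c'=(c+c_1)/2$ and $\theta_1=c_*\beta_1^2$. On $\Delta\cap U'$, define

$$\Phi(\xi)=\sigma\lambda(\xi)+c'\max\{\rho(\xi,\xi_0),\beta\}^2 .$$

Choose $\xi_1$ with $\Phi(\xi_1)\le\Phi(\xi')$ and $\Phi(\xi_1)\le\inf\Phi+\theta_1/2$. Set $L=\max\{\rho(\xi_1,\xi_0),\beta\}$. Then

$$-cL^2-\theta\le\sigma\lambda(\xi_1)-\sigma\lambda(\xi_0)\le\theta+c'(\beta^2-L^2).$$

It follows that $|\lambda(\xi_1)-\lambda(\xi_0)|\le L^2/2$. It also follows that $(c'-c)L^2\le2\theta+c'\beta^2\le\beta^2$, and so $L^2\le\beta\le c_1-c'$.

Let $0<\alpha\le L^2/2$, and write $\rho=\rho(\xi,\xi_1)$. By (7), for $\xi\in\Delta$ near $\xi_1$ we have $\rho(\xi,\xi_0)\le\max\{L+\alpha,L^2+\rho\}$. Moreover,

$$(L^2+\rho)^2\le\frac{c_1}{c'}\rho^2+\frac{c_1L^4}{c_1-c'}\le\frac{c_1}{c'}\rho^2+L^2 .$$

Hence

$$\sigma\lambda(\xi)+c_1\rho^2+c'(L+\alpha)^2\ge\Phi(\xi)\ge\sigma\lambda(\xi_1)+c'L^2-\theta_1/2 .$$

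For small $\alpha$, this gives (8) for $\xi_1$, $c_1$, and $\theta_1$. ∎

**Proof of Theorem 2** Let $c_n=c_*(1-2^{-n})$. Choose $\beta_n>0$ with

$$c_n+2\beta_n\le c_{n+1},\qquad c_*\beta_1^2+\sum_n\sqrt{\beta_n}<\varepsilon .$$

Take $\xi_1\in\Delta\cap\Omega$ at which $\sigma\lambda$ is within $c_*\beta_1^2$ of its infimum. This point is $(c_1,\beta_1)$-minimal on $U_1=\Omega$.

Suppose that $\xi_n$ is $(c_n,\beta_n)$-minimal on $U_n$. If $\lambda(\xi_n)\ge2\beta_n$, take $\xi'$ from Lemma 5 with $\omega(\xi')<1/n$. Otherwise, take $\xi'=\xi_n$. Let $U'$ be a ball around $\xi'$, of radius less than $1/n$, whose closure lies in $U_n$. In the first case, we also require that $\omega<1/n$ on this closure. Lemma 6 gives a point $\xi_{n+1}$ with $\rho(\xi_{n+1},\xi_n)\le\sqrt{\beta_n}$ that is $(c_{n+1},\beta_{n+1})$-minimal on some $U_{n+1}\subseteq U'$.

The points $\xi_n$ converge to some $\xi\in\bigcap_nU_n$. The functions $q_{\xi_n}$ converge uniformly to a continuous function, which for $s\ne0$ is the difference quotient of $V$ at $\xi$. So $\xi\in\Delta$ and $\lambda(\xi)=\lim_n\lambda(\xi_n)$, and the required bound on $\sigma\lambda(\xi)$ follows. If $\lambda(\xi)>0$, the first case occurs for all large $n$, and therefore $\omega(\xi)=0$. ∎

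## 4 Extensions and refinements

### 4.1 A converse

For cones, the RNP is necessary even within a very restricted class of preferences. We call $u$ *monotone* if $u(x+x')\ge u(x)$ for all $x,x'\in K$.

**Theorem 3** *Let $K$ be a closed convex cone with $\operatorname{int}K^*\ne\emptyset$, and let $W=\operatorname{int}K^*\times(0,\infty)$. The following statements are equivalent:*

*(i) $K$ has the RNP;*

*(ii) for every upper semicontinuous $u$ with $v$ real-valued on $W$, the Roy points and the critical points together are dense in $W$;*

*(iii) every nonzero, upper semicontinuous, concave, monotone, and positively homogeneous $u$ has at least one Roy point in $W$.*

**Proof** Theorem 1 shows that (i) implies (ii). A function $u$ as in (iii) is nonnegative, and it is bounded on bounded sets by upper semicontinuity at $0$. Its indirect utility $v(p,w)=wv(p,1)$ is positive and has no critical point. So (ii) implies (iii).

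Suppose that (i) fails. Then $K$ contains a bounded closed convex set $S$ whose slices have diameters bounded away from zero. After translating $S$ by a nonzero element of $K$, we have $e(p)=\inf_Sp>0$ on $\operatorname{int}K^*$. By Fact 3, $e$ is nowhere Fréchet differentiable. Let $A$ be the closure of $S+K$, and set

$$u(x)=\sup\{t>0:x\in tA\},$$

with $\sup\emptyset=0$. This function is finite, nonzero, monotone, positively homogeneous, and superadditive, hence concave. It is upper semicontinuous because $(u\ge t)=tA$ for $t>0$. Its indirect utility is $v(p,w)=w/e(p)$, which is nowhere Fréchet differentiable on $W$. So (iii) fails. ∎

### 4.2 Quasiconvex functions

The next lemma is a local form of the standard duality between direct and indirect utility.

**Lemma 7** *Let $g:X^*\to\mathbb R$ be continuous, weak\* lower semicontinuous, and quasiconvex, and let $g(p_1)<g(p_0)$. There is an upper semicontinuous utility on a closed ball of $X$ whose indirect utility satisfies*

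$$v(p,w)=g(p_1+p/|w|)$$

*for all $(p,w)$ near $(p_0-p_1,-1)$.*

**Proof** Choose $g(p_1)<t_0<g(p_0)<t_1$, and $r>0$ such that $g(p_1+k)<t_0$ whenever $\|k\|\le r$. For $\|x\|\le1/r$, let $u(x)$ be the point of $[t_0,t_1]$ nearest to

$$\inf\{g(p_1+k):\langle x,k\rangle<-1\}.$$

This function is upper semicontinuous. By homogeneity of budget sets, it suffices to show that $v(p,-1)=g(p_1+p)$ when $t_0<g(p_1+p)<t_1$.

If $\langle x,p\rangle\le-1$, take $k=(1+\varepsilon)p$ and let $\varepsilon\downarrow0$. This gives $u(x)\le g(p_1+p)$. Conversely, let $t_0<t<g(p_1+p)$. The set $\{k:g(p_1+k)\le t\}$ is convex and weak\* closed, contains the ball of radius $r$, and excludes $p$. So there is $x\in X$ with $\langle x,p\rangle<-1$ and $\langle x,\cdot\rangle\ge-1$ on this set. Then $\|x\|\le1/r$ and $u(x)\ge t$. ∎

**Theorem 4** *A Banach space $X$ has the RNP if and only if every continuous, weak\* lower semicontinuous, quasiconvex function $g:X^*\to\mathbb R$ is Fréchet differentiable, with derivative in $X$, at a dense set of points.*

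**Proof** Let $X$ have the RNP, and consider a nonempty open subset of $X^*$. If $g$ is constant on it, there is nothing to prove. Otherwise it contains a point $p_0$ that does not minimize $g$. By Lemma 7 and Theorem 1, there are Roy or critical points $(p,w)$ arbitrarily near $(p_0-p_1,-1)$. At $p_1+p/|w|$, the function $g$ has Fréchet derivative $|w|\nabla_pv(p,w)\in X$.

If $X$ lacks the RNP, take a bounded closed convex set without small slices. By Fact 3, its support function is nowhere Fréchet differentiable. ∎

### 4.3 Clarke and Greenberg-Pierskalla

For a locally Lipschitz $g:X^*\to\mathbb R$, let $\partial^Cg(p)\subseteq X^{**}$ be its Clarke subdifferential [6]. Its Greenberg-Pierskalla subdifferential $\partial^{GP}g(p)$ consists of the $\zeta\in X^{**}$ for which $\langle\zeta,p'-p\rangle\ge0$ implies $g(p')\ge g(p)$.

**Corollary 1** *Let $X$ have the RNP, and let $g:X^*\to\mathbb R$ be locally Lipschitz, weak\* lower semicontinuous, and quasiconvex. Let $G$ be the set where $g$ has a Fréchet derivative in $X$. Then*

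$$\partial^Cg(p)=\bigcap_{r>0}\overline{\operatorname{co}}^{\,*}\{\nabla g(p'):p'\in G,\ \|p'-p\|<r\}\qquad\forall p\in X^*.$$

*If this set excludes $0$, then $\partial^{GP}g(p)$ consists of the positive multiples of its elements.*

**Proof** The last claim follows from the first by [5, Corollary 1], and the inclusion $\supseteq$ is standard. For the other inclusion, fix an open ball $Q$ on which $g$ is Lipschitz. The function $\psi(k)=\sup_{G\cap Q}\langle\nabla g,k\rangle$ is continuous. Difference quotients of $g$ are averages of directional derivatives. By separation, it is thus enough to prove that $m\le\psi(k)$ whenever $g$ has a two-sided derivative $m$ along $k$ at some $p_0\in Q$.

We start with an observation. Suppose that $g(p_0-hk)<g(p_0)$ for some $h>0$, and apply Lemma 7 with $p_1=p_0-hk$. Then $v(hk,\cdot)$ has derivative $hm$ at $-1$. At a nearby Roy or critical point $(p,w)$,

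$$\frac{\partial v(p,w)}{\partial w}=\frac{\langle\nabla g(p_1+p/|w|),p\rangle}{w^2}.$$

By Proposition 1, for every $\varepsilon>0$ the set $G\cap Q$ contains a point with $\langle\nabla g,k\rangle>m-\varepsilon$ and a point with $\langle\nabla g,k\rangle<m+\varepsilon$.

This settles the case $m>0$. Suppose now that $\psi(k)<m\le0$. Then $\psi(k')<0$ for all $k'$ near $k$. By the case just settled, $g$ is nonincreasing on $Q$ along all these directions. If $g(p_0+hk)=g(p_0)$ for a small $h>0$, it follows that $g$ is constant near $p_0+hk/2$, which contradicts $\psi(k)<0$. Hence $g(p_0+hk)<g(p_0)$. The observation, applied to $-k$, now gives $\psi(k)\ge m$, a contradiction. ∎

## 5 Commodity spaces

With countably many goods, Theorem 1 applies to the whole positive cone of $\ell^1$. The interior $\ell^\infty_{++}$ of its dual cone consists of the positive price sequences that are bounded and bounded away from zero.

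**Corollary 2** *Let $u:\ell^1_+\to\mathbb R$ be upper semicontinuous and bounded above on bounded sets. Suppose that there are $x_0\in\ell^1_+$ and $c>0$ with $u(x+sx_0)\ge u(x)+cs$ for all $x\in\ell^1_+$ and $s\ge0$. Then Roy points are dense in $\ell^\infty_{++}\times(0,\infty)$.*

**Proof** We have $v(p,w+s\langle x_0,p\rangle)\ge v(p,w)+cs$, so $v$ has no critical point. ∎

With a continuum of goods, [5, Corollary 7] uses bundles in $L^q_+$ and prices in $L^\infty_{++}$, over a finite measure space. If the measure is nonatomic, the differentiability hypothesis of that result can fail everywhere. For $u(x)=\int x$ we have $v(p,w)=w/\operatorname{ess\,inf}p$. Given $p$, split the space into two sets on each of which $p$ has the same essential infimum. Along the indicator function of either set, $\operatorname{ess\,inf}$ has right derivative $0$ and left derivative $1$.

Uniform integrability of the consumption set removes this obstruction. It holds, for instance, if consumption is bounded by an integrable function, or is bounded in $L^q$ for some $q>1$.

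**Corollary 3** *Let $K\subseteq L^1_+$ be closed, convex, bounded, and uniformly integrable, with $0\in K$. Let $u:K\to\mathbb R$ be Lipschitz. Every budget in $L^\infty_{++}\times(0,\infty)$ either has a neighborhood on which $v$ is constant or is a limit of Roy points.*

**Proof** By the Dunford-Pettis theorem, $K$ is weakly compact, so it has the RNP. If $0<w<w'$ and $x\in B(p,w')$, then $(w/w')x\in B(p,w)$. Together with (1), this shows that $v$ is locally Lipschitz. Theorem 1(ii) applies. ∎
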